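# A Short Convergence Proof of the Blahut-Arimoto Algorithm for Action-Dependent Source Coding Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite alphabets, the rate-distortion-cost function of source coding with action-dependent side information can be computed by a Blahut-Arimoto-type algorithm of Trillingsgaard, Simeone, Popovski and Larsen, which consists of three nested loops. In this paper, a short and self-contained proof of its convergence is given. As in the original analysis, the initialization is positive and the inner loops are run to their limits. The proof needs no duality theory, no Jacobian estimates and no general convergence theorems. It also shows that the conditional distributions themselves converge, and that the Lagrangian is within $O(1/k)$ of its minimum after $k$ outer iterations.

**Index Terms.** Rate-distortion theory, action-dependent side information, Blahut-Arimoto algorithm, convergence.

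## I. Introduction

Source coding with a decoder that pays for its side information, by taking actions of varying cost, was formulated in [1], where the optimal trade-off between rate, distortion and cost was characterized. An algorithm for evaluating this trade-off was given in [2]. It extends the Blahut-Arimoto (BA) method [3], [4] and its Wyner-Ziv version [5]. In this paper, we revisit the main result of [2], namely that this algorithm converges [2, Proposition 4].

Specifically, the algorithm nests a fixed-point iteration inside a subgradient iteration, which is in turn nested inside an alternating minimization. The proof in [2], the only one known to us, relates the loops through strong duality and the KKT conditions. It treats the innermost loop by a Jacobian bound, the mean value theorem and Banach's theorem, and it refers to general convergence results for the other two loops.

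A first contribution of this paper is a direct proof for the same algorithm, in the same setting of finite alphabets, positive initialization and inner loops run to their limits. The proof rests on three observations.

- The fixed-point map is a geometric mean of two ratios that cannot be extreme in the same direction.
- A multiplier can increase only when it is at most half the largest multiplier plus a constant. This keeps the subgradients bounded, a point that is not checked in [2].
- The logarithm of the outer update is an identity between divergences, which telescopes.

A second contribution is that the same argument gives convergence of the iterates and an explicit $O(1/k)$ bound on the Lagrangian gap.

It is recalled that telescoping divergences is the classical way to analyze BA algorithms [4], [6], [7]. Our identity is a three-point identity of the kind used for Bregman proximal methods [8], whose connection with BA algorithms is developed in [9]. For the innermost loop, we keep two ideas of [2]: a fixed point is obtained by minimization, and errors are measured by the largest log-ratio. The latter is Thompson's metric [10], which is used for the inner loop of a different BA-type algorithm in [11]. We combine it with Edelstein's compactness argument [12]. The squared-distance recursion for the multipliers is standard [13], and related a priori bounds on dual iterates appear in [14]. All of these arguments are written out in the form needed here.

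The rest of the paper is arranged as follows. Section II recalls the model and the result of [1]. Section III describes the algorithm and states the convergence result, which is proved in Appendix A.

### A. Notation

All alphabets are finite and logarithms are to base 2, with $0\log 0=0$ and $0^0=1$. The Kullback-Leibler divergence is denoted by $D_{KL}$. Subscripts of probability mass functions (pmfs) are dropped when the arguments identify them. An array is called positive if all of its entries are, and inequalities between arrays are entrywise. From information theory, we use the chain rule and the data-processing and Pinsker inequalities [15].

## II. Background

In this section, we fix the model and quote the coding theorem that identifies the function to be computed.

### A. System Model

An encoder describes a memoryless source $X^n$ with pmf $p(x)$ by a message of $nR$ bits. Letters of probability zero are discarded, so that $p(x)>0$. From the message, the decoder selects actions $A^n$ and then observes the output $Y^n$ of a memoryless channel $W(y|x,a)$. It forms an estimate $\hat X^n$ from the message and $Y^n$.

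Distortion and cost are measured per letter by finite functions $d(x,\hat x)\ge0$ and $\Delta(a)\ge 0$. The rate-distortion-cost function $R(D,C)$ is the infimum of the rates at which average distortion $D$ and average cost $C$ are asymptotically achievable.

### B. Rate-Distortion-Cost Function

**Lemma 1** ([1, Theorem 1], with the action included in $U$). *We have*

$$R(D,C)=\min\; I(X;A)+I(X;U|Y,A).\tag{1}$$

*The minimum is over finite alphabets $\mathcal U$, pmfs $P_{U|X}$ and maps $\eta:\mathcal U\to\mathcal A$ and $\xi:\mathcal U\times\mathcal Y\to\hat{\mathcal X}$. Here $A=\eta(U)$, the joint pmf is $p(x)P(u|x)W(y|x,\eta(u))$, and the constraints are $\mathbb E[d(X,\xi(U,Y))]\le D$ and $\mathbb E[\Delta(A)]\le C$.*

## III. Computation of the Rate-Distortion-Cost Function

In this section, we first reduce (1) to the minimization of a Lagrangian, following [2], [5]. We then recall the algorithm of [2] and state its convergence.

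### A. Shannon Strategies

A Shannon strategy $t$ consists of an action $\mathrm a(t)\in\mathcal A$ and an estimate $t(y)\in\hat{\mathcal X}$ for each $y\in\mathcal Y$. Let $\mathcal T$ be the set of strategies. A conditional pmf $P=P_{T|X}$ induces the joint pmf $p(x)P(t|x)W(y|x,\mathrm a(t))$, whose marginals are also written with the letter $P$. With $A=\mathrm a(T)$, define $D_P=\mathbb E[d(X,T(Y))]$, $C_P=\mathbb E[\Delta(A)]$ and

$$R_P=I(X;A)+I(X;T|Y,A)=\mathbb E\left[\log\frac{P(T|X)\,P(A,Y)}{P(A)\,P(T,Y)}\right].\tag{2}$$

The last equality holds because $A$ is a function of $T$, and $T$ is independent of $Y$ given $(X,A)$. For $s\le0$ and $m\le 0$, the Lagrangian

$$L(P)=R_P-sD_P-mC_P$$

is continuous on the compact set of conditional pmfs, and hence has a minimizer.

**Proposition 1.** *If $P^*$ minimizes $L$, then $R_{P^*}=R(D_{P^*},C_{P^*})$.*

*Proof.* Write $R=R(D_{P^*},C_{P^*})$. The choice $U=T$ in (1) gives $R\le R_{P^*}$. Conversely, let $U,\eta,\xi$ attain $R$, and let $P$ be the conditional pmf of the strategy $T=(\eta(U),\xi(U,\cdot))$. Then $D_P\le D_{P^*}$ and $C_P\le C_{P^*}$. Moreover, $R_P\le R$ by data processing, since $T$ is a function of $U$. Therefore $L(P^*)\le L(P)\le R-sD_{P^*}-mC_{P^*}$, that is, $R_{P^*}\le R$. ∎

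### B. The BA-Type Algorithm

Given the current iterate $Q$, define

$$\alpha_{t,x}=Q_A(\mathrm a(t))\,2^{m\Delta(\mathrm a(t))}\prod_{y}\left[2^{s\,d(x,t(y))}\,Q_{T,Y}(t,y)\right]^{W(y|x,\mathrm a(t))}\tag{3}$$

and $\alpha_{a,x}=\sum_{t:\,\mathrm a(t)=a}\alpha_{t,x}$. These numbers are positive whenever $Q$ is. For a nonnegative array $v(a|x)$, not necessarily normalized, let

$$\bar v(a,y)=\sum_x p(x)v(a|x)W(y|x,a),\qquad M_{a,x}(v)=\prod_y \bar v(a,y)^{W(y|x,a)}.$$

For positive $v$, multipliers $\mu=(\mu_x)\in\mathbb R^{|\mathcal X|}$ and a parameter $\beta\in(0,1)$, let

$$g_{a|x}(v)=v(a|x)^\beta\left(\frac{2^{\mu_x}\alpha_{a,x}}{M_{a,x}(v)}\right)^{1-\beta}.$$

In this notation, the algorithm of [2] reads as follows.

> **Algorithm 1** (outer loop). Choose $P^{(0)}$. For $k=0,1,\ldots$, compute (3) with $Q=P^{(k)}$, and let $P^{(k+1)}$ be the output of Algorithm 2.

> **Algorithm 2** (inner loops). Choose $\mu^{(0)}$. For $i=0,1,\ldots$:
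>
> 1. With $\mu=\mu^{(i)}$, iterate $v\leftarrow g(v)$ from a positive array, and call the limit $v^{(i)}$.
> 2. With $\sigma^{(i)}_x=\sum_a v^{(i)}(a|x)$, set $\mu^{(i+1)}_x=\mu^{(i)}_x+\dfrac{\theta_i}{p(x)}\big(1-\sigma^{(i)}_x\big)$.
>
> With $v^*=\lim_i v^{(i)}$, output $Q^+(t|x)=\dfrac{\alpha_{t,x}}{\alpha_{\mathrm a(t),x}}\,v^*(\mathrm a(t)|x)$.

The choices in [2] are $\mu^{(0)}_x=1$ and $\theta_i=1/i$ for $i\ge1$, with step 1 started first from a constant array and afterwards from its previous limit. All are covered by the next result.

**Proposition 2.** *Let $s\le0$, $m\le0$ and $\beta\in(0,1)$. Let $P^{(0)}$ be positive, with smallest entry $\delta$, and let $\theta_i\ge0$ satisfy $\sum_i\theta_i=\infty$ and $\sum_i\theta_i^2<\infty$. Then all limits in Algorithm 2 exist, and $P^{(k)}$ converges to a minimizer $P^*$ of $L$. With $D_{s,m}=D_{P^*}$ and $C_{s,m}=C_{P^*}$, we have*

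$$\big(R_{P^{(k)}},D_{P^{(k)}},C_{P^{(k)}}\big)\to\big(R(D_{s,m},C_{s,m}),\,D_{s,m},\,C_{s,m}\big).\tag{4}$$

*Moreover, for all $k\ge1$,*

$$L(P^{(k)})-\min L\le\frac2k\log\frac1\delta.\tag{5}$$

*Proof.* See Appendix A. ∎

*Remark.* The initialization is left unspecified in [2], whose proof uses positivity of the numbers (3). That condition suffices for (4) here as well, since it makes $P^{(1)}$ positive. Some condition is needed, because a strategy that has probability zero initially is never used.

*Remark.* In [2], $\mathcal T$ may be a subset of the strategies. The proof applies unchanged, after unused actions are discarded, to any subset that supports a minimizer of $L$.

## IV. Conclusion

We have given an elementary proof that the BA-type algorithm of [2] converges to the rate-distortion-cost function, for finite alphabets, a positive initialization and inner loops run to their limits. Under the same conditions, the iterates converge and the Lagrangian gap is $O(1/k)$ in the number of outer iterations.

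## Appendix A: Proof of Proposition 2

Parts A–C concern one call of Algorithm 2, with the numbers $\alpha_{a,x}>0$ held fixed. Part D concerns Algorithm 1. The fixed points of $g$ are the positive solutions of

$$v(a|x)\,M_{a,x}(v)=2^{\mu_x}\alpha_{a,x}\qquad\text{for all }a,x.\tag{6}$$

### A. Existence of Solutions

We show that (6) has a positive solution for every $\mu$, and that for some $\mu^*$ it has a positive solution $v^*$ with $\sum_a v^*(a|x)=1$ for all $x$. The function

$$\Phi(v)=\sum_{a,x}p(x)v(a|x)\log\frac{v(a|x)}{e^2\alpha_{a,x}}+\sum_{a,y}\bar v(a,y)\log\bar v(a,y)$$

is continuous for $v\ge0$, and for positive $v$ it satisfies

$$\frac{\partial\Phi}{\partial v(a|x)}=p(x)\log\frac{v(a|x)M_{a,x}(v)}{\alpha_{a,x}}.$$

First minimize $\Phi(v)-\sum_{a,x}p(x)\mu_xv(a|x)$ over $v\ge0$, and then minimize $\Phi$ over conditional pmfs. Both minima are attained, since $\Phi$ is continuous and grows superlinearly.

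Neither minimizer has a zero entry. Otherwise, moving a fraction $\varepsilon$ of the way to the uniform conditional pmf would change the objective by $c\,\varepsilon\log\varepsilon+O(\varepsilon)$ with $c>0$, which is negative for small $\varepsilon$.

At the first minimizer the gradient of the objective therefore vanishes, which is (6). At the second, the partial derivatives do not depend on $a$, which is (6) for a suitable $\mu^*$.

### B. The Fixed-Point Iterations

Fix $\mu$ and a positive solution $\hat v$ of (6). For positive $v$, let $\rho(v)$ be the least $\rho\ge1$ such that $\hat v/\rho\le v\le\rho\hat v$. By (6),

$$\frac{g_{a|x}(v)}{\hat v(a|x)}=\left(\frac{v(a|x)}{\hat v(a|x)}\right)^{\beta}\left(\frac{M_{a,x}(\hat v)}{M_{a,x}(v)}\right)^{1-\beta}.$$

Suppose that $\rho=\rho(v)>1$. The function $M_{a,x}$ is homogeneous of degree one and nondecreasing, so both ratios on the right lie in $[1/\rho,\rho]$. It is also strictly increasing in the entry $v(a|x)$. Thus the second ratio can equal $\rho$ only if the first equals $1/\rho$, and it can equal $1/\rho$ only if the first equals $\rho$. Hence

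$$\rho(g(v))<\rho(v)\qquad\text{whenever }\rho(v)>1.$$

The iterates therefore stay in a compact set of positive arrays, and $\rho$ decreases along them to a limit $\rho_\infty$. By continuity, any limit point $w$ has $\rho(w)=\rho(g(w))=\rho_\infty$. This forces $\rho_\infty=1$, so the iterates converge to $\hat v$. In particular, $v^{(i)}$ exists and solves (6) with $\mu=\mu^{(i)}$.

### C. The Subgradient Iterations

We first show that the arrays $v^{(i)}$ are bounded. Let $\kappa$ be the smallest nonzero value of $p(x)W(y|x,a)$. From the definition of $M_{a,x}$,

$$\kappa\,v(a|x)\le M_{a,x}(v)\le\max v.\tag{7}$$

Put $N_i=\max_x2^{\mu^{(i)}_x}$, and let $c_1,c_2$ denote constants independent of $i$. By (6) and the left inequality in (7), we have $\max v^{(i)}\le c_1\sqrt{N_i}$.

If $\mu_x$ increases at step $i$, then $\sigma_x^{(i)}<1$, and so $v^{(i)}(a|x)<1$. Then (6) and the right inequality in (7) give $2^{\mu^{(i)}_x}\alpha_{a,x}\le c_1\sqrt{N_i}$. The increase is at most $\sup_j\theta_j/p(x)$, so that $2^{\mu_x^{(i+1)}}\le c_2\sqrt{N_i}$. Thus

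$$N_{i+1}\le\max\{N_i,\;c_2\sqrt{N_i}\}.$$

By induction $N_i\le\max\{N_0,c_2^2\}$, and hence $v^{(i)}$ and $\sigma^{(i)}$ are bounded.

Next, take $\mu^*$ and $v^*$ from Part A, and define

$$S_i=\sum_xp(x)^2\big(\mu^{(i)}_x-\mu^*_x\big)^2,\qquad J_i=\sum_xp(x)\big(\mu^{(i)}_x-\mu^*_x\big)\big(\sigma^{(i)}_x-1\big).$$

Expanding the square gives

$$S_{i+1}=S_i-2\theta_iJ_i+\theta_i^2\sum_x\big(1-\sigma_x^{(i)}\big)^2.\tag{8}$$

In $J_i$, write $\sigma^{(i)}_x-1=\sum_a(v^{(i)}(a|x)-v^*(a|x))$, and substitute for $\mu^{(i)}_x-\mu_x^*$ from (6). Omitting arguments, and dropping the pairs $(a,y)$ for which $\bar v$ vanishes identically, we obtain

$$J_i=\sum_{a,x}p(x)\big(v^{(i)}-v^*\big)\log\frac{v^{(i)}}{v^*}+\sum_{a,y}\big(\bar v^{(i)}-\bar v^*\big)\log\frac{\bar v^{(i)}}{\bar v^*}.$$

Every summand is nonnegative. Hence $J_i\ge0$, and the first sum shows that $v^{(i)}\to v^*$ along any subsequence on which $J_i\to0$.

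The last term in (8) is summable, so $S_i$ converges and $\sum_i\theta_iJ_i<\infty$. Since $\sum_i\theta_i=\infty$, we have $J_i\to0$ along a subsequence. Along it, $v^{(i)}\to v^*$, and so $\mu^{(i)}\to\mu^*$ by (6). The limit of $S_i$ is therefore zero. As $\sigma^{(i)}$ is bounded, the definition of $J_i$ now gives $J_i\to0$ along the whole sequence, and hence $v^{(i)}\to v^*$.

### D. The Outer Iterations

Let $Q=P^{(k)}$ be positive. By Part C, $Q^+=P^{(k+1)}$ is a positive conditional pmf with $Q^+_{A|X}=v^*$ and $Q^+_{A,Y}=\bar v^*$. In particular, all iterates are positive. By (6),

$$Q^+(t|x)\,M_{\mathrm a(t),x}(v^*)=2^{\mu^*_x}\alpha_{t,x}.$$

Take logarithms and average under an arbitrary conditional pmf $P$. With $\gamma=\sum_xp(x)\mu_x^*$, this gives

$$\mathbb E\big[\log Q^+(T|X)Q^+(A,Y)\big]=\gamma+\mathbb E\big[\log Q(A)Q(T,Y)\big]+sD_P+mC_P.$$

Combining this with (2) yields the identity

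$$L(P)+B(P,Q)=\gamma+K(P,Q^+),\tag{9}$$

where

$$\begin{aligned}B(P,Q)&=D_{KL}(P_A\|Q_A)+D_{KL}(P_{T,Y}\|Q_{T,Y}),\\ K(P,Q)&=D_{KL}(P_{A,Y}\|Q_{A,Y})+D_{KL}(P_{X,T}\|Q_{X,T}).\end{aligned}$$

Since $Y$ is generated from $(X,T)$ by the same channel under $P$ and $Q$, data processing, applied term by term, gives $0\le B\le K$. Setting $P=Q^+$ in (9) shows that $\gamma\ge L(Q^+)$. Therefore, for every $P$,

$$L(P^{(k+1)})+K(P,P^{(k+1)})\le L(P)+K(P,P^{(k)}).\tag{10}$$

With $P=P^{(k)}$, inequality (10) shows that $L(P^{(k)})$ is nonincreasing. With $P$ a minimizer of $L$, summing (10) over the first $k$ iterations and using data processing once more gives

$$k\big(L(P^{(k)})-\min L\big)\le K(P,P^{(0)})\le2D_{KL}\big(P_{X,T}\|P^{(0)}_{X,T}\big)\le2\log\frac1\delta,$$

which is (5).

Finally, let $P^*$ be a limit point of $P^{(k)}$. It minimizes $L$ by (5), and so $K(P^*,P^{(k)})$ is nonincreasing by (10). This quantity tends to zero along a subsequence converging to $P^*$, and hence along the whole sequence. Pinsker's inequality gives $P^{(k)}\to P^*$. Then (4) follows from Proposition 1 and the continuity of $R_P$, $D_P$ and $C_P$. ∎

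## References

[1] H. H. Permuter and T. Weissman, "Source coding with a side information 'vending machine'," *IEEE Trans. Inf. Theory*, vol. 57, no. 7, pp. 4530–4544, 2011.

[2] K. F. Trillingsgaard, O. Simeone, P. Popovski and T. Larsen, "Blahut-Arimoto algorithm and code design for action-dependent source coding problems," arXiv:1301.6190, 2013. Conference version in *Proc. IEEE Int. Symp. Inf. Theory*, 2013.

[3] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 460–473, 1972.

[4] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 14–20, 1972.

[5] F. Dupuis, W. Yu and F. M. J. Willems, "Blahut-Arimoto algorithms for computing channel capacity and rate-distortion with side information," in *Proc. IEEE Int. Symp. Inf. Theory*, 2004, p. 179.

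[6] I. Csiszár, "On the computation of rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 20, no. 1, pp. 122–124, 1974.

[7] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics and Decisions*, suppl. no. 1, pp. 205–237, 1984.

[8] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, pp. 538–543, 1993.

[9] K. He, J. Saunderson and H. Fawzi, "A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms," *IEEE Trans. Inf. Theory*, vol. 70, no. 8, pp. 5710–5730, 2024.

[10] A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proc. Amer. Math. Soc.*, vol. 14, pp. 438–443, 1963.

[11] C.-N. Chu, W.-F. Tseng and Y.-H. Li, "Algorithms for computing the Petz-Augustin capacity," arXiv:2601.06492, 2026.

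[12] M. Edelstein, "On fixed and periodic points under contractive mappings," *J. London Math. Soc.*, vol. 37, pp. 74–79, 1962.

[13] B. T. Polyak, *Introduction to Optimization*. Optimization Software, 1987.

[14] Y. Cai and M. Lindsey, "Non-Euclidean dual gradient ascent for entropically regularized linear and semidefinite programming," arXiv:2506.09711, 2025.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
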